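# THE GAIN OF ONE MEAN IN 2-CLUSTERING: ALMOST LOGARITHMIC NP-HARDNESS AND LOGARITHMIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $N$ points of $\mathbb R^d$ are served by one center, which is a mean, a medoid or a given point. A second center may be placed anywhere, and the goal is to maximize the resulting decrease of the sum of squared distances. For two means this gain is the between-cluster sum of squares. We prove that, for every $\varepsilon>0$ and each of the three center types, it is NP-hard to approximate the maximum gain within a factor of $(\log N)^{1-\varepsilon}$. We also give a polynomial-time $O(\log(2\min\{d,N\}))$-approximation algorithm. Thus, unless P = NP, the best ratio achievable in polynomial time is $(\log N)^{1-o(1)}$.

**Keywords:** Euclidean space, mean, medoid, 2-clustering, explained variance, inapproximability, projection game.

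**MSC:** 68Q17, 68W25, 90C27.

## 1. INTRODUCTION

This paper deals with splitting a Euclidean point set into two clusters, at least one of which is centered at its mean. Its purpose is to determine what share of the benefit of an optimal split can be secured in polynomial time.

Pyatkin [1] completed the classification of 2-clustering problems whose centers are *means* (arbitrary points), *medoids* (input points) or *given* points. The problems without a mean are polynomially solvable, and the three problems with a mean are NP-hard [1, 2, 3]. He also gave a 2-approximation algorithm for the cost in the 1-mean and 1-medoid case. Approximation schemes for the cost are now known [4, 5].

Such guarantees may say little about the clusters. In high dimension even the best split often removes only a small part of the cost, and then every split is nearly optimal. The informative quantity is the *gain*, that is, the cost with one center minus the cost with two. In the sensor model of [1] it is the energy saved by installing an autonomous sensor. For two means it is the variance explained by the clustering. For a given center it is the normalized squared length $\|\sum_{y\in\mathcal C}y\|^2/|\mathcal C|$ studied by Kel'manov and Pyatkin [3].

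Two earlier results are closest to ours. Shenmaier [6] showed that without the denominator $|\mathcal C|$ the last problem has the constant approximation threshold $2/\pi$. Bhaskara, Charikar, Manokaran and Vijayaraghavan [7] studied a signed version with the denominator, called QP-Ratio, and found an $O(\log^2N)$-approximation in the positive semidefinite case. Even for general matrices, they excluded constant ratios only under nonstandard hypotheses, and remarked that the available techniques seemed insufficient to do so under P ≠ NP.

We show that the gain is NP-hard to approximate within $(\log N)^{1-\varepsilon}$ and that the exponent 1 cannot be increased. To our knowledge, NP-hardness was not known even for every constant ratio. Relying on P ≠ NP alone has become more important since a refutation of the Exponential Time Hypothesis was announced (see the discussion in [8]). Table 1 shows the new results in bold.

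Table 1: Approximability of 2-clustering problems with a mean

| Center types | Exact solution | Cost | Gain: NP-hard ratio | Gain: achievable ratio |
|---|---|---|---|---|
| 2-mean | NP-hard [2] | PTAS [4] | **(log N)^(1−ε)** | **O(log(2 min{d, N}))** |
| 1-mean and 1-given | NP-hard [3] | PTAS [5] | **(log N)^(1−ε)** | **O(log(2 min{d, N}))** |
| 1-mean and 1-medoid | NP-hard [1] | PTAS [5] | **(log N)^(1−ε)** | **O(log(2 min{d, N}))** |

The reduction superposes $L$ point sets of different scales, an idea familiar from the unique coverage problem [9]. A satisfying assignment gives one cluster that profits from all $L$ scales, while otherwise every cluster gains only as much as $O(1)$ scales provide. This requires a projection game of polynomial size in which even lists of $2^{\Omega(L)}$ answers rarely achieve agreement $1/L$, for $L$ almost logarithmic. The construction of [10] handles such long lists, but only with constant agreement. Those of [11, 12] handle such small agreement, but only with polylogarithmic lists. Obtaining both at once is our main technical step (Theorem 7). It combines the degree reduction of [10] with a variant of the derandomized repetition of Dinur and Meir [13].

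Section 2 states the problem and the tools. Section 3 proves the hardness result, Section 4 presents the algorithm, and Section 5 lists the remaining questions.

## 2. PRELIMINARIES

Logarithms are binary. Let $\overline y(\mathcal C)$ be the centroid of $\mathcal C$, and put
$$f(\mathcal C,x)=\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2+\sum_{y\in\mathcal Y\setminus\mathcal C}\|y-x\|^2 .$$
The center $x$ ranges over a set $\mathcal X$, which is $\mathbb R^d$ (mean), $\mathcal Y$ (medoid) or $\{0\}$ (given). Let $o\in\mathcal X$ minimize $\sum_{y\in\mathcal Y}\|y-o\|^2$, and denote the minimum by $f_0$.

**Problem 1.** *Given a set $\mathcal Y$ of $N$ points in $\mathbb R^d$, find a non-empty $\mathcal C\subseteq\mathcal Y$ and $x\in\mathcal X$ maximizing the gain $f_0-f(\mathcal C,x)$.*

Put $g(\mathcal C)=\|\sum_{y\in\mathcal C}(y-o)\|^2/|\mathcal C|$, $g(\emptyset)=0$ and $g^*=\max_{\mathcal C}g(\mathcal C)$.

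**Proposition 2.** *The gain of $(\mathcal C,o)$ equals $g(\mathcal C)$, and the optimum of Problem 1 lies between $g^*$ and $2g^*$.*

*Proof.* Moving the center of a cluster $\mathcal C$ from $o$ to its centroid saves exactly $g(\mathcal C)$, and no other position saves more. Hence $(\mathcal C,o)$ gains $g(\mathcal C)$, and $(\mathcal C,x)$ gains at most $g(\mathcal C)+g(\mathcal Y\setminus\mathcal C)$. □

A *projection game* consists of finite sets $V,W,I,B$ and label sets $A_v$ for $v\in V$. Every *edge* $e=(v,i)\in V\times I$ has an endpoint $w(v,i)\in W$ and a map $\pi_e:A_v\to B$. The game is *satisfiable* if there are $a_v\in A_v$ and $b_w\in B$ with $\pi_{v,i}(a_v)=b_{w(v,i)}$ for all edges.

Random $v$ and $i$ are uniform, and a random $w$ is the endpoint of a uniform edge. For $\varphi:W\times B\to[0,\infty)$ define
$$T\varphi(v)=\max_{a\in A_v}\mathbb E_i\,\varphi\big(w(v,i),\pi_{v,i}(a)\big),\qquad \|\varphi\|_L^L=\mathbb E_w\sum_{b\in B}\varphi(w,b)^L,$$
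where an empty maximum is 0. Let $\rho_L$ be the least number such that $(\mathbb E_v\,T\varphi(v)^L)^{1/L}\le\rho_L\|\varphi\|_L$ for all $\varphi$. For $L=2$, quantities of this kind and the following argument appear in the work of Dinur and Steurer [12]. The product of two games is formed by multiplying all their sets and maps.

**Lemma 3.** *The value $\rho_L$ of a product is at most the product of the values $\rho_L,\rho_L'$ of its factors.*

*Proof.* Let $T,T'$ be the operators of the factors, and let $\varphi_{v'}(w,b)$ be the value at $v'$ of $T'$ applied to $\varphi(w,b,\cdot,\cdot)$. Moving the maximum over the second label inside $\mathbb E_i$ bounds the product operator at $(v,v')$ by $T\varphi_{v'}(v)$. Finally,
$$\mathbb E_{v'}\mathbb E_v\,T\varphi_{v'}(v)^L\le\rho_L^L\,\mathbb E_{v'}\|\varphi_{v'}\|_L^L\le(\rho_L\rho_L')^L\|\varphi\|_L^L.\qquad\square$$

We use the plane-versus-point test of Raz and Safra in the following list-decoding form. Degree always means total degree.

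**Lemma 4 ([14, 15]).** *There is an absolute constant $c_0\ge6$ with the following property. Let $m\ge3$, $D\ge1$, $0<\alpha\le1/2$, and let $F$ be a finite field with $|F|\ge(mD/\alpha)^{c_0}$. Let $\psi:F^m\to F$, and let each affine plane $\Pi$ carry a polynomial $P_\Pi$ of degree at most $D$. Then there is a list of at most $c_0/\alpha$ polynomials of degree at most $mD$ such that, for random $\Pi$ and $x\in\Pi$,*
$$\Pr[P_\Pi(x)=\psi(x),\text{ but }Q(x)\ne\psi(x)\text{ for all listed }Q]\le\alpha .$$

Let $\mathcal Q(\psi)$ be the set of all polynomials of degree at most $mD$ that agree with $\psi$ on at least an $\alpha^2$ fraction of $F^m$. Two of them agree with each other on at most an $mD/|F|$ fraction, so inclusion–exclusion gives $|\mathcal Q(\psi)|\le2\alpha^{-2}$. The listed polynomials outside $\mathcal Q(\psi)$ account for at most a $c_0\alpha$ fraction of the points. Therefore Lemma 4 holds with the list $\mathcal Q(\psi)$ and error $(c_0+1)\alpha$. This list depends only on $\psi$, so the polynomials $P_\Pi$ may also be chosen at random.

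For a curve $\gamma:F\to F^m$ and $p\in(F^m)^3$ define, as in [16], the map $\sigma:F^4\to F^m$ by
$$\sigma(t)=t[1]\,p[1]+t[2]\,p[2]+t[3]\,p[3]+\gamma(t[4]).\tag{1}$$

**Lemma 5.** *Under the assumptions of Lemma 4, fix a polynomial curve $\gamma$ of degree $O(1)$. Assign to every $p$ a polynomial $P_p$ in four variables of degree at most $D$. For uniform $p$ and $t$,*
$$\Pr[P_p(t)=\psi(\sigma(t)),\text{ but }P_p\ne Q\circ\sigma\text{ for all }Q\in\mathcal Q(\psi)]=O(\alpha).$$

*Proof.* Except with probability $O(1/|F|)$, we have $t[3]\ne0$ and the vectors $p[1],p[2]$ are linearly independent. For fixed $t[3],t[4]$, the map (1) then parametrizes a uniformly random plane, and $P_p$ defines a polynomial on it. So, up to probability $O(\alpha)$, the equality $P_p(t)=\psi(\sigma(t))$ implies $P_p(t)=Q(\sigma(t))$ for some $Q\in\mathcal Q(\psi)$. For each $Q$ with $P_p\ne Q\circ\sigma$, this has probability $O(mD/|F|)=O(\alpha^3)$ by the Schwartz–Zippel lemma. There are at most $2\alpha^{-2}$ choices of $Q$. □

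## 3. COMPLEXITY RESULT

**Theorem 6.** *For every $\varepsilon>0$ and each of the three choices of $\mathcal X$, it is NP-hard to approximate the optimum of Problem 1 within a factor of $(\log N)^{1-\varepsilon}$. This holds even for distinct points with polynomially bounded integer coordinates.*

We derive it from a result on games.

**Theorem 7.** *For every $\varepsilon>0$, a 3-CNF formula $\Phi$ of sufficiently large size $n$ can be transformed in polynomial time into a projection game and an integer $L$ with $(\log n)^{1-\varepsilon}\le L\le\log n$. If $\Phi$ is satisfiable, then so is the game. Otherwise $\rho_L\le1/(32L)$.*

Fix an integer $J\ge12$ with $J>6/\varepsilon$, and let $k=J+2$. Hidden constants may depend on $J$. Put
$$\mu=\lceil(\log n)^{1/J}\rceil,\qquad\Lambda=\lceil\mu^{-5}\log n\rceil,\qquad\delta=2^{-\Lambda},\qquad L=\lfloor\Lambda/\mu\rfloor .$$
Let $q$ be the largest power of two with $q^{4k}\le\mu$. Let $F$ be an extension of $\mathbb F_q$ with $2^{c_1\Lambda}\le|F|\le q2^{c_1\Lambda}$, where the large constant $c_1$ is chosen in Lemma 9.

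We first express satisfiability by nine values of one polynomial. This is a variant of the zero test of [17].

**Lemma 8.** *There are $m_0=O(\Lambda^{-1}\log n)$, affine maps $z_1,\dots,z_9:F^{m_0-1}\to F^{m_0}$ and a polynomial-time test on $(u,G(z_1(u)),\dots,G(z_9(u)))$ with the following properties. If $\Phi$ is satisfiable, then some polynomial $G$ of degree at most $\Delta_0=2^{2\Lambda}$ passes for all $u$. Otherwise every $G$ of degree at most $D$ passes for at most a $(3D+\Delta_0)/|F|$ fraction of $u$.*

*Proof.* Take $E\subset F$ of size $2^\Lambda$ containing 0 and 1. Index the variables of $\Phi$ by elements of $E^m$, where $m=\lceil\Lambda^{-1}\log n\rceil$. Put $\nu=3m+3$ and write $\zeta=(x,y,z,s_1,s_2,s_3)\in F^\nu$. On $E^\nu$, let $\chi(\zeta)$ indicate that "$x$ has value $s_1$, or $y$ has value $s_2$, or $z$ has value $s_3$" is a clause. Extend $\chi$ to a polynomial of degree less than $|E|$ in each variable. Then $\Phi$ is satisfiable if and only if, for some polynomial $h$,
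$$\Psi(\zeta)=\chi(\zeta)(h(x)-s_1)(h(y)-s_2)(h(z)-s_3)$$
vanishes on $E^\nu$. Let $Z(X)=\prod_{a\in E}(X-a)$. By [18, Theorem 1.1], $\Psi$ vanishes on $E^\nu$ if and only if $\Psi=\sum_{i=1}^\nu Z(\zeta_i)Q_i(\zeta)$ with $\deg Q_i\le\deg\Psi$.

Let $\omega$ generate $F^*$. Put $Y(\tau)=\prod_{i=1}^\nu(\tau-\omega^i)$, and interpolate $\widetilde Z$ so that $\widetilde Z(\zeta,\omega^i)=Z(\zeta_i)$ for $1\le i\le\nu$. Consider the identities
$$S(\zeta,\omega^{\nu+1})-S(\zeta,\omega)=\Psi(\zeta),$$
$$S(\zeta,\omega\tau)-S(\zeta,\tau)=\widetilde Z(\zeta,\tau)Q(\zeta,\tau)+Y(\tau)Q'(\zeta,\tau).$$
Summing the second over $\tau=\omega,\dots,\omega^\nu$ shows that together they force $\Psi$ to vanish on $E^\nu$.

Conversely, let $h$ interpolate a satisfying assignment. Interpolate $Q(\zeta,\omega^i)=Q_i$ for $1\le i\le\nu$, and $S(\zeta,\omega^i)=\sum_{l<i}Z(\zeta_l)Q_l$ for $1\le i\le\nu+1$. Obtain $Q'$ by division by $Y$. Both identities then hold, and all degrees are $O(\nu2^\Lambda)$.

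Using one more variable, represent $h,S,Q,Q'$ as restrictions of a single polynomial $G$. The test checks both identities at $u=(\zeta,\tau)$, which takes nine values of $G$. If $\Phi$ is unsatisfiable, then one identity fails, and the Schwartz–Zippel lemma gives the bound. □

Next we build a verifier with $k$ queries, following the degree reduction of [10]. We give it in full because its particular form is used later. A *run* is a uniformly random sequence
$$(u,p_0,t_0,\dots,p_J,t_J),\qquad p_j\in(F^{m_j})^3,\quad t_j\in F^4,$$
where $m_j=4\mu$ for $j\ge1$. Let $H_0$ be empty, and let $H_{j+1}$ be the initial part of the run ending with $p_j$.

Let $r_j$ be the least integer with $r_j^\mu>(8+j)\Delta_j$, and put $\Delta_{j+1}=4\mu r_j$. Then $\log\Delta_{j+1}\le\mu^{-1}\log\Delta_j+O(\log\mu)$. Hence $\log\Delta_{J-1}=O(\log\mu)$ and $\Delta_J=8\mu$. Define $\iota_j:F^4\to F^{4\mu}$ by
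$$\iota_j(t)=\big(t[a]^{\,r_j^b}\big)_{1\le a\le4,\ 0\le b<\mu}.$$

Fix distinct $\theta_1,\dots,\theta_{9+J}\in F$ and write $\bar\theta_i=(0,0,0,\theta_i)$. Level $j$ has $9+j$ marked points $z^j_i\in F^{m_j}$, starting with $z^0_i=z_i(u)$. Let $\gamma_j$ be the curve of degree at most $8+j$ with $\gamma_j(\theta_i)=z^j_i$. Let $\sigma_j$ be the map (1) for $\gamma_j$ and $p_j$, and put $x_j=\sigma_j(t_j)$. The marked points of the next level are
$$z^{j+1}_i=\iota_j(\bar\theta_i)\quad(i\le9+j),\qquad z^{j+1}_{10+j}=\iota_j(t_j).$$

The run queries the variables $X_j=(H_j,x_j)$ for $0\le j\le J$, whose values $b_j$ lie in $F$. It also queries the variable $X_{J+1}=H_{J+1}$, whose value is a polynomial $P$ in four variables of degree at most $(8+J)\Delta_J$. Variables with different $j$ are regarded as distinct. Put $\beta_i=P(\bar\theta_i)$. The run *accepts* if:

- $(u,\beta_1,\dots,\beta_9)$ passes the test of Lemma 8;
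- $\beta_{10+j}=b_j$ for all $j<J$;
- $P(t_J)=b_J$.

**Lemma 9.** *If $\Phi$ is satisfiable, then some assignment is accepted by every run. Otherwise every assignment is accepted with probability $O(\delta)$.*

*Proof.* In the first case start with $G_0=G$ from Lemma 8. Given $G_j$ of degree at most $\Delta_j$, write the exponents of $G_j\circ\sigma_j$ in base $r_j$. This gives $G_j\circ\sigma_j=G_{j+1}\circ\iota_j$, where $G_{j+1}$ has degree at most $\Delta_{j+1}$ and is determined by $H_{j+1}$. The values $b_j=G_j(x_j)$ and $P=G_J\circ\sigma_J$ are always accepted.

In the second case fix an assignment. For $j=J,\dots,0$ we define lists $\mathcal P(H_{j+1})$ of at most $s_j$ polynomials in four variables of degree at most $D_j$. The list $\mathcal P(H_{J+1})$ consists of the assigned polynomial, so $s_J=1$ and $D_J=(8+J)\Delta_J$. Let $\mathcal Q(H_j)$ be the list $\mathcal Q(\psi)$ for the table $\psi$ of values of the variables $(H_j,\cdot)$, with parameters $D_j$ and $\alpha_j=\delta/s_j$. For $j\ge1$ put
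$$\mathcal P(H_j)=\{Q\circ\iota_{j-1}:Q\in\mathcal Q(H_j)\},\qquad s_{j-1}=2\alpha_j^{-2},\qquad D_{j-1}=m_jD_jr_{j-1}^\mu .$$
Since $r_j^\mu\le2^\mu(8+j)\Delta_j$, all $s_j$ and $D_j$ are $2^{O(\Lambda)}$, independently of $F$. Choose $c_1$ so that Lemma 4 applies at every level and $2\alpha_0^{-2}(3m_0D_0+\Delta_0)\le\delta|F|$.

Call level $j$ *bad* if some $P'\in\mathcal P(H_{j+1})$ has $P'(t_j)=b_j$ but is not of the form $Q\circ\sigma_j$ with $Q\in\mathcal Q(H_j)$. Condition on the part of the run preceding $p_j$. This fixes $H_j$ and $\gamma_j$, and $\mathcal P(H_{j+1})$ does not depend on $t_j$. Applying Lemma 5 to each position of the list, we see that level $j$ is bad with probability $O(s_j\alpha_j)=O(\delta)$.

Suppose that the run accepts and no level is bad. We claim that for each $j$ some $P'\in\mathcal P(H_{j+1})$ satisfies $P'(t_j)=b_j$ and $P'(\bar\theta_i)=\beta_i$ for $i\le9+j$. This holds for $j=J$. If it holds for $j$, then $P'=Q\circ\sigma_j$ for some $Q\in\mathcal Q(H_j)$, and so $Q(z^j_i)=\beta_i$. For $j\ge1$ we have $\beta_{9+j}=b_{j-1}$, so $Q\circ\iota_{j-1}$ proves the claim for $j-1$.

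At level 0 we obtain a member of the fixed list $\mathcal Q(H_0)$ that passes the test at $u$. By Lemma 8 and the choice of $c_1$, this has probability at most $\delta$. □

We now define a game. A vertex $v\in V$ is a family of runs indexed by the points $c\in\mathbb F_q^{4k}$ and chosen as follows:

- $u(c)$ and $t_0(c)$ are uniformly random affine maps of $c$ with coefficients in $F$;
- $p_0(c)$ is a uniformly random polynomial map of degree at most 8 with coefficients in $F$;
- all $p_j(c),t_j(c)$ with $j\ge1$ are uniform and independent for different $c$.

All these choices are independent, so each single run is uniform. A label of $v$ specifies, for every $c$, a $k$-tuple of values accepted by the run at $c$.

The set $I$ consists of all $k$-tuples $i=(\ell_0,\dots,\ell_{k-1})$ of affine lines in $\mathbb F_q^{4k}$. The endpoint $w(v,i)$ records $i$ and the variables $X_j(c)$ for $0\le j<k$ and $c\in\ell_j$. The map $\pi_{v,i}$ returns the corresponding $kq$ values. The set $W$ consists of the endpoints that occur. We have
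$$|I|\le\mu^{2k},\qquad|V|\le|F|^{O(m_0+\mu^2)},\qquad|A_v|,|B|\le|F|^{O(\mu^5)}.$$
Thus the game can be constructed in time $n^{O(1)}$. By Lemma 9 it is satisfiable whenever $\Phi$ is.

Call $i,i'\in I$ *skew* if taking two points on each of their $2k$ lines gives $4k$ affinely independent points. Say that they *meet at* $(c,j)$ if $c\in\ell_j\cap\ell_j'$ and the following $4k-1$ points are affinely independent: $c$, one more point on each of $\ell_j,\ell_j'$, and two points on each other line. The next lemma says that two such endpoints share essentially no information beyond one variable.

**Lemma 10.** *If $i,i'$ are skew, then $w(v,i)$ and $w(v,i')$ are independent. If they meet at $(c,j)$, put $X=X_j(c)$. Then there are distributions $K_X$ such that replacing the last entry of $(X,w(v,i'),w(v,i))$ by a fresh sample from $K_X$ changes the distribution of this triple by $O(1/|F|)$ in total variation.*

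*Proof.* Parametrize each line by $\lambda$, with $\lambda=0$ at $c$ on the two meeting lines. By affine independence, for every line some affine function equals $\lambda$ on it and 0 on the other lines. Also, for every connected component of the union of the lines, some affine function equals 1 on it and 0 on the other components.

Taking powers and linear combinations shows that the restrictions of a random polynomial of degree at most 1, or at most 8, are uniform, subject only to agreement at $c$. So the runs on different components are independent, which proves the first claim. Moreover, the runs on $\ell_j$ and $\ell_j'$ are independent given the run at $c$.

It remains to show that, given the run at $c$, the law of $X_j$ along $\ell_j$ depends only on $X_j(c)$, up to an average error $O(1/|F|)$. There are three cases.

*Case 1: $j\ge2$.* The other runs depend on the run at $c$ only through $(u,p_0,t_0)(c)$, which is a part of $X_j(c)$.

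*Case 2: $j=1$.* Here $X_1=(u,p_0,x_1)$. The law of $(u,p_0)$ along the line depends only on its value at $c$. At the other points, the values $x_1$ are uniform and independent of each other and of $(u,p_0,t_0)$, unless $t_1[1]=t_1[2]=t_1[3]=0$ at one of them. This exception has probability at most $q/|F|^3$.

*Case 3: $j=0$.* The curve $\gamma_0$ has degree at most 8 and is affine in $u$. Hence $x_0(\lambda)$ has degree at most 9. Write $p_0[a](\lambda)=p_0[a](0)+\lambda p'_a(\lambda)$, where the $p'_a$ are uniform of degree at most 7. Except with probability $O(1/|F|)$, the affine polynomials $t_0[1](\lambda)$ and $t_0[2](\lambda)$ are linearly independent. In that case $\sum_{a\le3}t_0[a](\lambda)p'_a(\lambda)$ is uniform of degree at most 8. So $x_0(\lambda)$ is uniform among the maps of degree at most 9 with the prescribed value $x_0(0)$. □

Put $\eta=q^{-1/4}$.

**Lemma 11.** *Every $I'\subseteq I$ of density greater than $\eta$ contains a skew pair. Moreover, there is a point $c$ such that, for every $j$, some pair in $I'$ meets at $(c,j)$.*

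*Proof.* A random pair lies in $I'\times I'$ with probability greater than $q^{-1/2}$, and it fails to be skew with probability $O(1/q)$.

Let $d_j(c)$ be the density of $I'$ among the tuples with $c\in\ell_j$. Its mean over $c$ exceeds $\eta$. Two distinct random points of a random line form a uniform pair of distinct points. Hence averaging over lines has squared $L^2$ norm at most $1/q$ on functions of mean zero, and so does its adjoint. It follows that $\operatorname{Var}d_j\le1/q$ and $\Pr_c[d_j(c)<\eta/2]\le4q^{-1/2}<1/k$.

Choose $c$ with $d_j(c)\ge\eta/2$ for all $j$. A random pair with $c\in\ell_j\cap\ell_j'$ lies in $I'\times I'$ with probability at least $q^{-1/2}/4$, and it fails to meet at $(c,j)$ with probability $O(1/q)$. □

*Proof of Theorem 7.* Let $\Phi$ be unsatisfiable and put $s=\delta^{-1/(3k+1)}$. For $\Gamma\subseteq W\times B$ write $\Gamma_w=\{b:(w,b)\in\Gamma\}$ and $\|\Gamma\|=\mathbb E_w|\Gamma_w|$. We first prove that
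$$\Pr_v[T1_\Gamma(v)>\eta]\le s^{-1/3}\|\Gamma\|.\tag{2}$$
If $T1_\Gamma(v)>\eta$, then some label of $v$ projects into $\Gamma$ for a set $I'$ of density greater than $\eta$. We bound the probability of this event in two ways.

First, $I'$ contains a skew pair. For each $i$ we have $\Pr_v[\Gamma_{w(v,i)}\ne\emptyset]\le|I|\,\|\Gamma\|$. By Lemma 10 and a union bound, the probability in (2) is at most
$$|I|^4\|\Gamma\|^2.\tag{3}$$

Second, with probability at least $1-|I|\,\|\Gamma\|/s$ all endpoints $w$ of $v$ have $|\Gamma_w|\le s$. Fix a point $c$ and, for every $j$, a pair $i_j,i_j'$ meeting at $(c,j)$. There are $\mu^{O(1)}$ such choices.

For an endpoint $w$ with index $i_j$ or $i_j'$, let $S_j(w)$ be the set of values that the elements of $\Gamma_w$ have at position $(c,j)$. Put $S_j(w)=\emptyset$ if $|\Gamma_w|>s$ or $w\notin W$. Call a value *popular* for a variable $X$ of level $j$ if it lies in $S_j(w)$ with probability at least $s^{-2}$ for $w$ drawn from $K_X$. Each variable has at most $s^3$ popular values. By Lemma 10, the sets $S_j(w(v,i_j))$ and $S_j(w(v,i'_j))$ share a value unpopular for $X_j(c)$ with probability at most $s\cdot s^{-2}+O(1/|F|)$.

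Assign to every variable a random popular value, if it has one. By Lemma 9, the probability that the run at $c$ accepts some tuple of popular values is $O(s^{3k}\delta)=O(1/s)$.

If all $|\Gamma_w|\le s$ at $v$ and all the chosen pairs lie in $I'$, then the label gives an accepted tuple at $c$ whose $j$th value lies in both sets $S_j$. So one of the events just estimated occurs. By Lemma 11, the probability in (2) is at most
$$\mu^{O(1)}(1+\|\Gamma\|)/s.\tag{4}$$
Use (3) if $\|\Gamma\|\le s^{-1/2}$ and (4) otherwise. Since $\mu=s^{o(1)}$, this proves (2).

Now take any $\varphi\ge0$. Put $\varphi_1(v)=\max_{i,b}\varphi(w(v,i),b)$. Let $\varphi_2(v)$ be the supremum of the numbers $y\ge0$ with $T1_{\{\varphi>y\}}(v)>\eta$, or 0 if there are none. Then $T\varphi\le\eta\varphi_1+\varphi_2$ and $\mathbb E\varphi_1^L\le|I|\,\|\varphi\|_L^L$. Integrating (2) for $\Gamma=\{\varphi>y\}$ against $Ly^{L-1}dy$ gives $\mathbb E\varphi_2^L\le s^{-1/3}\|\varphi\|_L^L$. Consequently,
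$$\rho_L\le\eta|I|^{1/L}+s^{-1/(3L)}\le2\eta+2^{-\Omega(\mu)}=(\log n)^{-\Omega(1)}.$$
By Lemma 3, the product of a constant number of copies of the game has $\rho_L\le1/(32L)$. It has polynomial size and is satisfiable whenever $\Phi$ is. Finally, $L=\Theta((\log n)^{1-6/J})$ lies in the required range. □

*Proof of Theorem 6.* Take the game of Theorem 7 with $\varepsilon/2$ in place of $\varepsilon$. Our space has an orthonormal basis $\mathbf e_{v,a}$, where $v\in V$ and $a\in A_v$. For each *scale* $R\in\{4,4^2,\dots,4^L\}$ define a random vector $Y_R$. Choose a random $w\in W$ and then, independently of each other:

- pairwise independent, identically distributed edges $e_l=(v_l,i_l)$, $l=1,\dots,R$, with endpoint $w$, such that no edge has more than twice its uniform probability;
- a set $S\subseteq B$ containing each element with probability $1/R$, pairwise independently;
- 4-wise independent uniform signs $\xi_{l,v,a}$.

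Put
$$Y_R=\frac1{\sqrt R}\sum_{l=1}^R\ \sum_{a:\ \pi_{e_l}(a)\in S}\xi_{l,v_l,a}\,\mathbf e_{v_l,a}.$$

One uniform sample space $\Omega$ of polynomial size serves all scales. It consists of an edge, which determines $w$, two affine polynomials and one polynomial of degree at most 3. The polynomials are taken over a sufficiently large field of characteristic two and polynomial order. Values of the first are mapped as evenly as possible onto the edges at $w$. The second defines $S$ by the vanishing of $\log R$ bits, and one bit of the third gives the signs.

Let $\mathcal Y$ contain the origin and, for every scale $R$ and every outcome in $\Omega$, $R$ copies of each of $Y_R$ and $-Y_R$. Then $N=n^{O(1)}$. Since $\mathcal Y$ is symmetric and contains the origin, $o=0$ for all three center types. Put $\kappa=|\Omega|/|V|\ge1$.

*Case 1: the game is satisfiable.* Let $u=\sum_v\mathbf e_{v,a_v}$, so that $\|u\|^2=|V|$. If $b_w\in S$, which has probability $1/R$, then $\langle Y_R,u\rangle$ is a normalized sum of $R$ signs. Its second moment is 1 and its fourth moment is at most 3. By the Paley–Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$. So the cluster $\mathcal C=\{y:\langle y,u\rangle\ge1/2\}$ has at least $3L|\Omega|/16$ points, and
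$$g^*\ge\frac{|\mathcal C|}{4|V|}\ge\frac{3L\kappa}{64}.\tag{5}$$

*Case 2: $\rho_L\le1/(32L)$.* Take any $u$ with $\|u\|^2=|V|$. For an edge $e=(v,i)$ put
$$M(e)=M(v)=\sum_au_{v,a}^2,\qquad X(e,b)=\sum_{a:\ \pi_e(a)=b}u_{v,a}^2 .$$
Below, a random edge $e$ is distributed as $e_1$, and a bar denotes expectation given $w$. We have $\mathbb E_vM(v)=1$, and hence $\mathbb E_w\overline M(w)=\mathbb EM(e)\le2$. Define
$$U_R=\frac1R\sum_{l=1}^R\sum_{b\in S}X(e_l,b).$$
We claim that for every $\theta>0$,
$$\sum_RR\Pr[U_R>\theta]\le200/\theta.\tag{6}$$

Let $\Gamma=\{(w,b):\overline X(w,b)>\theta/L\}$. Then $\|\Gamma\|\le2L/\theta$, and the bound on $\rho_L$ gives
$$\Pr_v[T1_\Gamma(v)>1/L]\le32^{-L}\cdot2L/\theta.\tag{7}$$
At scale $R$, put each pair $(e,b)$, where $e$ has endpoint $w$, into the first class that applies:

1. $M(e)>\theta R^2$;
2. $X(e,b)>\theta R$;
3. $(w,b)\in\Gamma$;
4. all remaining pairs.

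If $U_R>\theta$, then either its sum contains a pair of class 1 or 2, or one of the classes 3 and 4 contributes more than $\theta/2$. We estimate the contributions of these four events to (6), using that the scales form a geometric progression.

Class 1 contributes at most $\mathbb E\sum_RR^2\,1[R^2<M(e)/\theta]\le4/\theta$.

Class 2 contributes at most $\mathbb E\sum_b\sum_RR\,1[R<X(e,b)/\theta]\le4/\theta$.

By (7), for $L\ge7$ the class 3 part of $U_R$ has expectation at most
$$\frac2R\,\mathbb E_v\Big[M(v)\,1[M(v)\le16^L\theta]\;T1_\Gamma(v)\Big]\le\frac2R\Big(\frac1L+\frac{2L}{2^L}\Big)\le\frac4{RL}.$$
By Markov's inequality, class 3 contributes at most $8/\theta$.

Let $U'_R$ be the class 4 part, and condition on $w$. Its mean is at most $\overline M(w)/R$. The scales $R<4\overline M(w)/\theta$ sum to at most $8\overline M(w)/\theta$, so they contribute at most $16/\theta$ on average. For the other scales, Chebyshev's inequality gives $\Pr[U_R'>\theta/2\mid w]\le16\operatorname{Var}(U'_R\mid w)/\theta^2$. Pairwise independence yields
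$$R\operatorname{Var}(U'_R\mid w)\le\frac{\theta\overline M(w)}L+\mathbb E\Big[\sum_b\frac{X(e,b)^2}R1[X(e,b)\le\theta R]+\frac{M(e)^2}{R^2}1[M(e)\le\theta R^2]\ \Big|\ w\Big].$$
Here the first term comes from the variance of the mean given $S$, since $\overline X(w,b)\le\theta/L$ outside $\Gamma$. The second comes from the mean of the variance given $S$. Summed over the $L$ scales, the right side is at most $5\theta\overline M(w)$. So these scales contribute at most $160/\theta$, and (6) follows.

Averaging over the signs gives $\mathbb E_\xi\langle Y_R,u\rangle^4\le3U_R^2$. Therefore
$$\Pr[\langle Y_R,u\rangle^2>\theta]\le\frac3{\theta^2}\,\mathbb E\min\{U_R,\theta\}^2=\frac6{\theta^2}\int_0^\theta t\Pr[U_R>t]\,dt .$$
By (6), for every $t>0$ at most $1200|\Omega|/t^2$ points satisfy $\langle y,u\rangle>t$. Thus the $l$th largest projection is at most $\sqrt{1200|\Omega|/l}$, and $\sum_{y\in\mathcal C}\langle y,u\rangle\le2\sqrt{1200|\Omega||\mathcal C|}$ for every $\mathcal C$. Since $u$ was arbitrary,
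$$g^*\le4800\kappa.\tag{8}$$

To obtain distinct integer points, multiply all points by $2^LN^2$ and append one coordinate. It equals 0 at the origin and $\pm1,\pm2,\dots$ on the successive opposite pairs. We still have $o=0$. The new coordinate adds at most $N^3$ to $g^*$, while the scaling multiplies (5) and (8) by $4^LN^4$.

By Proposition 2, the optima in the two cases differ by a factor of $\Omega(L)$. This exceeds $(\log N)^{1-\varepsilon}$ for large $n$. □

**Remark 12.** *The same hardness holds for the variance explained by $K$-means for every fixed $K\ge2$, since it lies between $g^*$ and $Kg^*$. It also holds for QP-Ratio [7], including the positive semidefinite case. Indeed, for $o=0$ the maximum of $\|\sum_i\xi_iy_i\|^2/\sum_i\xi_i^2$ over non-zero $\xi\in\{-1,0,1\}^N$ lies between $g^*$ and $2g^*$. Repeating every point polynomially many times makes the diagonal terms negligible.*

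## 4. LOGARITHMIC APPROXIMATION ALGORITHM

Splitting a point set along its principal direction is a classical heuristic [19], and rounding an eigenvector by levels is used in [7]. We apply such a split to groups of points of comparable length. This makes the ratio depend on the dimension rather than on $N$.

**Algorithm A: Approximating the Gain in Problem 1**

**Step 0:** Find $o$, move the origin to $o$, and sort the points by length.

**Step 1:** For every interval $\mathcal B$ of this order, perform Steps 2 and 3.

**Step 2:** Find $u\ne0$ for which $\sum_{y\in\mathcal B}\langle y,u\rangle^2/\|u\|^2$ is at least half of its maximum.

**Step 3:** Sort $\mathcal B$ by $\langle y,u\rangle$ and evaluate $g$ on all initial and final segments.

**Step 4:** Output the best segment found, together with the center $o$.

**Theorem 13.** *Algorithm A runs in polynomial time and finds an $O(\log(2\min\{d,N\}))$-approximate solution to Problem 1.*

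*Proof.* There are $O(N^2)$ intervals, and Step 2 is an approximate eigenvector computation. So the running time is polynomial.

Assume $g^*>0$, and let $D\le\min\{d,N\}$ be the dimension of the span of the points. In an orthonormal basis of the span, a point of length at least $t$ has a coordinate of absolute value at least $t/\sqrt D$. For a fixed coordinate and sign there are at most $Dg^*/t^2$ such points, by the definition of $g^*$. Hence
$$|\{y\in\mathcal Y:\|y\|\ge t\}|\le2D^2g^*/t^2.\tag{9}$$

Let $\mathcal C^*$ attain $g^*$, and put $M=|\mathcal C^*|$, $c=\overline y(\mathcal C^*)$ and $s=\|c\|$. Then $g^*=Ms^2$. Since $g(\mathcal C)=\max_z\sum_{y\in\mathcal C}(2\langle y,z\rangle-\|z\|^2)$, every $y\in\mathcal C^*$ satisfies $\langle y,c/s\rangle\ge s/2$; otherwise removing it would increase $g$.

Consider the interval $\mathcal B=\{y:s/2\le\|y\|<2Ds\}$. By (9), it has at most $8D^2M$ points and contains at least half of $\mathcal C^*$. So the vector $u$ of Step 2, normalized to unit length, satisfies $\sum_{y\in\mathcal B}\langle y,u\rangle^2\ge g^*/16$. The points with $|\langle y,u\rangle|<s/(16D)$ contribute at most $g^*/32$ to this sum.

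The other absolute projections lie in $\lceil\log(32D^2)\rceil$ ranges of the form $[t,2t)$. Let $g_A$ be the gain of the output. By Step 3, at most $2g_A/t^2$ points of $\mathcal B$ have $|\langle y,u\rangle|\ge t$. Thus each range contributes at most $8g_A$, and
$$g^*\le256\lceil\log(32D^2)\rceil\,g_A .$$
It remains to apply Proposition 2. □

## 5. CONCLUSIONS

For all three NP-hard problems in the classification of [1], the gain can be approximated within a logarithmic factor, and no smaller power of the logarithm is achievable unless P = NP. Their approximation schemes for the cost therefore cannot be strengthened to guarantee any constant share of the gain.

It remains open whether a ratio $c\log N$ is NP-hard for some constant $c>0$. By the proof of Theorem 6, this would follow from Theorem 7 with $L=\Omega(\log n)$. The hardness also carries over to prescribed cluster sizes, since one can try every size, but we have no matching algorithm for that case.
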